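\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{url}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

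\title{Absolute deviations of lattice sums\\ about a prescribed centre:\\
when the tail expansion can converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_N$ be a sum of $N$ independent copies of an integer-valued variable of
span one and finite mean. Let $r$ be a centre above the mean whose saddle point
is interior to the domain of the moment generating function. The exponentially
small part of $\E|X_N-Nr|$ has an expansion in powers of $N^{-1}$, and we
determine how the arithmetic of $r$ limits its convergence. For irrational $r$
the series converges for at most seven values of $N$. For rational $r$ with
denominator $d$ it converges in at most one residue class modulo $d$. The second
bound is attained: for every rational $r$ and every exponential rate we construct
a law whose leading term is \emph{exact} whenever $d$ divides $N$.

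The construction also gives compound Poisson laws for which the Bahadur--Rao
approximation to $\Pr\{X_N\ge N\}$ is an identity for all $N\ge1$. It shows
further that the series occurring at an integer centre, divided by their leading
coefficient, are precisely the real series $1+\sum\gamma_kN^{-k}$ with
$|\gamma_k|\le C^kk!$ for some $C$.
\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

Let $X_N$ be the sum of $N$ independent copies of an integer-valued variable
$\xi$ with finite mean and span one, that is, not concentrated on a coset of a
proper subgroup of $\Z$. For $r\in\R$ put
\[
  \Lambda(t):=\log\E e^{t(\xi-r)},\qquad
  \bar t:=\sup\{t:\Lambda(t)<\infty\}.
\]
Call the pair $(\xi,r)$ \emph{admissible} if $\Lambda'(t_*)=0$ for some
$t_*\in(0,\bar t\,)$; this implies $r>\E\xi$. Its rate, tilt and lattice defect
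are
\[
  D:=-\Lambda(t_*)>0,\qquad \rho:=e^{-t_*},\qquad
  \theta_N:=\lceil Nr\rceil-Nr\in[0,1).
\]
One has $\E|X_N-Nr|=N(r-\E\xi)+2L_N$, where
\begin{equation}\label{eq:expansion}
  L_N:=\E\bigl[(X_N-Nr)^+\bigr]\sim
  \frac{e^{-ND}}{\sqrt N}\sum_{k\ge0}\frac{c_k(\theta_N)}{N^k}.
\end{equation}
Centres below the mean are covered by changing the signs of $\xi$ and $r$.

Elezovi\'c~\cite{elezovic} found the coefficients for the binomial in closed
form, and observed that his series diverges. The strongest possible improvement
of such an expansion would be a convergent series, or a terminating one with no
remainder. We ask whether any lattice law allows it. The answer separates three
kinds of centre.

\begin{itemize}
  \item \textbf{An integer centre.} The defect is always $0$. For suitable laws
  the first term of \eqref{eq:expansion} equals $L_N$ for every $N$.
  \item \textbf{A rational centre with denominator $d\ge2$.} The defect takes
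  $d$ values. The series can converge for one of them, but no admissible law
  makes it converge for two.
  \item \textbf{An irrational centre.} The defect never repeats. For every
  admissible law the series diverges at all but finitely many $N$.
\end{itemize}

\paragraph{What is known}
Expansions of this kind for tail probabilities go back to Bahadur and Ranga
Rao~\cite{bahadur_rao}. See Timashev~\cite{timashev} for the binomial and Poisson
laws, F\'eray, M\'eliot and Nikeghbali~\cite{fmn} for a general lattice
framework, and Gao and Zhu~\cite{gao_zhu} for tail expectations. For the
binomial, \eqref{eq:expansion} is the product of the Stirling expansion of one
mass and the series of \cite[Theorem~3.2]{elezovic}. The divergence of the latter
is argued in \cite[Remark~3.6]{elezovic} from the term of highest degree in each
coefficient. Late coefficients of saddle-point series have a large literature
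\cite{berry_howls}; for the incomplete gamma function see Nemes~\cite{nemes}.

Two kinds of exact formula are classical. At the \emph{mean}, the absolute
deviation of the binomial and of the other classical discrete laws reduces to one
point mass \cite{diaconis_zabell,elezovic_family}. For \emph{densities}, the
renormalised saddle-point approximation is exact at all points only for the
normal, gamma and inverse Gaussian laws \cite{daniels,blaesild_jensen}. Our
question concerns a tail, at one centre away from the mean, as $N$ varies. We know
of no earlier law for which the Bahadur--Rao term is exact, and of no earlier
result relating convergence to the arithmetic of the centre.

Two inverse problems are close to our methods. Letac~\cite{letac} asks when a
given law is the total progeny of a branching process. This is a question of
positivity after a series inversion, and so is the main step of
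\S\ref{sec:integer}. Larsen~\cite{larsen} recovers most finitely supported
unbiased walks from their return probabilities. He reads off, from an asymptotic
series, the difference of two conjugate branches, and then applies Galois theory.
We start from the same observation in \S\ref{sec:obstruction}, but over the field
of meromorphic functions and with no restriction on the support.

\paragraph{What is proved here}
Divergence is measured by the \emph{factorial type}
\begin{equation}\label{eq:type}
  g(\theta):=\limsup_{k\to\infty}\bigl(|c_k(\theta)|/k!\bigr)^{1/k}.
\end{equation}
If $g(\theta_N)>0$, the series \eqref{eq:expansion} diverges at $N$.

\begin{itemize}
  \item \textbf{The examples} (Theorem~\ref{thm:prescribe},
  Corollary~\ref{cor:exact}). At $r=1$ the whole sequence $L_N$ can be
  prescribed up to a small constant factor, subject to a convexity condition and
  a square-root condition on its generating function. In particular, for every
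  $D>0$ and all small $\eps>0$ there is an admissible law with
  \[
    \E|X_N-N|=N(1-\E\xi)+\frac{2\eps\,e^{-ND}}{\sqrt N}
    \qquad\text{for all }N\ge1 .
  \]
  The tail probabilities can be prescribed in the same way.
  \item \textbf{The possible series} (Theorem~\ref{thm:all-series}). For every
  rational centre and every rate, a bound $C^kk!$ is the only restriction on the
  real sequence $c_k(0)/c_0(0)$, $k\ge1$.
  \item \textbf{The lower bound} (Theorem~\ref{thm:obstruction}). For every
  admissible pair, $g(\theta_N)>0$ outside one residue class modulo the
  denominator if $r$ is rational, and for all but at most seven $N$ if $r$ is
  irrational.
  \item \textbf{The size of the type} (Propositions~\ref{prop:rigid}
  and~\ref{prop:no-constant}). One has $g(\theta)\ge1/D$ unless $\Lambda$ ends at
  a negative value with a root singularity. Over all admissible laws there is no
  positive lower bound in terms of $r$ and $D$.
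\end{itemize}

Denominators are always taken in lowest terms, and $[z^n]$ denotes a Taylor
coefficient at the origin.

% =====================================================================
\section{Two classical formulas}
\label{sec:classical}

Let $(\xi,r)$ be admissible. Since $\Lambda''(t_*)>0$, there is a unique function
$t(v)$, holomorphic near $0$, with
\[
  \Lambda(t(v))=-D+v^2,\qquad t(0)=t_*,\qquad t'(0)>0 .
\]
For $0\le\theta<1$ define
\begin{equation}\label{eq:W-def}
  h_\theta(t):=\frac{e^{-\theta t}}{1-e^{-t}},\qquad
  W_\theta(v):=h_\theta(t(-v))-h_\theta(t(v)).
\end{equation}
The first formula is the saddle-point method. It identifies $W_\theta$ as a Borel
transform of the series.

\begin{proposition}[The coefficients]\label{prop:borel}
The expansion \eqref{eq:expansion} holds to every order, with real coefficients
given by
\begin{equation}\label{eq:borel}
  W_\theta(v)=2\pi\sum_{k\ge0}
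  \frac{(-1)^kc_k(\theta)}{\Gamma(k+\frac32)}\,v^{2k+1}.
\end{equation}
Thus $g(\theta)$ is finite, the Taylor series of $W_\theta$ has radius
$g(\theta)^{-1/2}$, and
\[
  c_0(\theta)=\frac{\rho^{\theta}}{\sqrt{2\pi\Lambda''(t_*)}}
  \Bigl[\frac{\theta}{1-\rho}+\frac{\rho}{(1-\rho)^2}\Bigr]>0 .
\]
\end{proposition}

\begin{proof}
Write $\theta=\theta_N$. Express $\Pr\{X_N-Nr=\theta+j\}$ by Fourier inversion on
the line $\re t=t_*$, multiply by $\theta+j$, and sum over $j\ge0$. This gives
\[
  L_N=-\frac1{2\pi i}\int_{t_*-i\pi}^{t_*+i\pi}
  \bigl(\E e^{t(\xi-r)}\bigr)^N h_\theta'(t)\,dt .
\]
Because the span is one, $|\E e^{t(\xi-r)}|<e^{-D}$ on the path except at $t_*$.
Near $t_*$ substitute $t=t(v)$ and move the path to the imaginary $v$-axis. Put
$\Psi(v):=-h_\theta(t(v))=\sum\Psi_nv^n$. For a small fixed $\delta>0$ we obtain
\[
  e^{ND}L_N=\frac1{2\pi}\int_{-\delta}^{\delta}e^{-Ny^2}\Psi'(iy)\,dy
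  +O(e^{-cN})
\]
with $c>0$, uniformly in $\theta$. Watson's lemma now gives \eqref{eq:expansion}
with $c_k=(-1)^k\Gamma(k+\frac32)\Psi_{2k+1}/\pi$. Since
$W_\theta(v)=\Psi(v)-\Psi(-v)$, this is \eqref{eq:borel}. The value of $c_0$
follows from $t'(0)^2=2/\Lambda''(t_*)$.
\end{proof}

The second formula combines Kemperman's hitting-time formula~\cite{kemperman}
with the skip-free case of Spitzer's identity~\cite{spitzer}.

\begin{proposition}[The centre $r=1$]\label{prop:lagrange}
Let $\xi\ge0$ have mean $\mu$ and generating function $F(w)=\E w^\xi$, with
$F(0)>0$. Let $\phi(z)$ be the power series solving $\phi=zF(\phi)$. Then
\begin{align}
  \sum_{N\ge1}\frac{z^N}{N}\E\bigl[(X_N-N)^+\bigr]
  &=\frac1{1-\phi(z)}-\frac{1-\mu z}{1-z},\label{eq:gf-loss}\\
  \sum_{N\ge1}\frac{z^N}{N}\Pr\{X_N\ge N\}
  &=\log\frac{1-\phi(z)}{1-z}.\label{eq:gf-tail}
\end{align}
\end{proposition}

\begin{proof}
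Lagrange inversion gives $[z^N]\phi^j=(j/N)\Pr\{X_N=N-j\}$ for $j\ge1$. Summing
over $j$, first with weight $1$ and then with weight $1/j$, we find
\begin{gather*}
  [z^N]\frac{\phi}{1-\phi}=\frac{\E[(N-X_N)^+]}{N},\\
  [z^N]\log\frac1{1-\phi}=\frac{\Pr\{X_N<N\}}{N}.
\end{gather*}
In the first identity subtract $1-\mu$ from both sides. In the second pass to the
complementary event.
\end{proof}

% =====================================================================
\section{The integer centre: the tail can be prescribed}
\label{sec:integer}

Read backwards, \eqref{eq:gf-loss} determines $\phi$ from the mean and the desired
tail, and $\phi$ determines $F$. The difficulty is to make every coefficient of
$F$ nonnegative.

\subsection{The construction}

Let $\Omega:=\{\sqrt{1-Z}:|Z|\le1\}$, with the principal root, and let $U_\eta$ be
the open $\eta$-neighbourhood of this compact set. Suppose that $A(z)$ is
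holomorphic in $|z|<R$ with real coefficients. A hat will denote the same function
in the variable $s=\sqrt{1-z/R}$, so that $\hat A(s)=A(R(1-s^2))$ in the interior
of $\Omega$.

We say that $A$ is \emph{of square-root type at $R$} if $\hat A$ extends
holomorphically to a neighbourhood of $\Omega$ and $\hat A'(0)<0$. For this it is
enough that $A$ be holomorphic off $[R,\infty)$ and be given near $R$ by a
convergent power series in $s$ with negative linear coefficient.

We need Darboux's estimate \cite[Ch.~VI]{flajolet_sedgewick} with a uniform
constant.

\begin{lemma}[Uniform transfer]\label{lem:transfer}
If $B$ is holomorphic on $U_\eta$ and $|B|\le M$ there, then for all $n\ge1$
\[
  \Bigl|[Z^n]B\bigl(\sqrt{1-Z}\bigr)+\frac{B'(0)}{2\sqrt\pi}\,n^{-3/2}\Bigr|
  \le C_\eta M\,n^{-2}.
\]
In particular these coefficients are $O(Mn^{-3/2})$, with a constant depending
only on $\eta$.
\end{lemma}

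\begin{proof}
Write $B(s)=\sum_{j\le4}b_js^j+s^5B_5(s)$. By Cauchy's estimates the $b_j$ are
$O(M)$, and so are $B_5$, $B_5'$ and $B_5''$ on $\Omega$. Since
$d/dZ=-(2s)^{-1}d/ds$, the first two $Z$-derivatives of $s^5B_5(s)$ are $O(M)$ in
$|Z|<1$. The coefficients of this term are therefore $O(Mn^{-2})$. Even powers of
$s$ are polynomials in $Z$. Finally,
$[Z^n]s=-n^{-3/2}/(2\sqrt\pi)+O(n^{-5/2})$ and $[Z^n]s^3=O(n^{-5/2})$.
\end{proof}

\begin{theorem}[Prescribed tails]\label{thm:prescribe}
Let $R>1$, let $A(z)=\sum_{N\ge1}\alpha_Nz^N$ be of square-root type at $R$, and
suppose that
\begin{equation}\label{eq:convex}
  \alpha_{N-1}-2\alpha_N+\alpha_{N+1}>0\qquad(N\ge2).
\end{equation}
Then the following hold for every sufficiently small $\eps>0$.

\emph{(i)} There is a law with $\E\xi=2\alpha_1\eps$ and
$\E[(X_N-N)^+]=\eps N\alpha_N$ for all $N\ge1$.

\emph{(ii)} There is a law with $\Pr\{X_N\ge N\}=\eps N\alpha_N$ for all $N\ge1$.

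\noindent
In each case $(\xi,1)$ is admissible with rate $\log R$, and $\xi$ is compound
Poisson:
\begin{equation}\label{eq:cp}
  \E w^\xi=\exp\sum_{n\ge1}\nu_n(w^n-1),\qquad \nu_n>0\ \text{ for all }n.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the candidate.} In cases (i) and (ii) respectively, put
\[
  G(z):=\eps\Bigl(2\alpha_1-\frac{(1-z)A(z)}{z}\Bigr),\qquad
  G(z):=\frac{1-e^{-\eps A(z)}}{z}.
\]
In both cases let
\begin{equation}\label{eq:H}
  H:=\frac{1-G}{1-zG},\qquad \phi:=zH,
  \qquad\text{so that}\qquad \frac{1-z}{1-\phi}=1-zG .
\end{equation}
Fix $\eta<\frac14$ such that $\hat A$ is holomorphic near the closure of
$U_{4\eta}$. The only zero of $z=R(1-s^2)$ there is the simple zero $s=1$, at
which $\hat A$ vanishes. Hence $\hat G$ is holomorphic and $O(\eps)$, and
\begin{equation}\label{eq:logH}
  \log\hat H=\eps\hat f+O(\eps^2)\qquad\text{uniformly on }U_{4\eta}.
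\end{equation}
Here, in the two cases,
\[
  f(z)=2\alpha_1(z-1)+\frac{(z-1)^2A(z)}{z},\qquad
  f(z)=\frac{(z-1)A(z)}{z}.
\]
All these functions are real on the real axis.

Let $f_n:=[z^n]f$. The sequence $\alpha_N$ is strictly convex and tends to $0$, so
it is positive and strictly decreasing. In case (i), $f_1=\alpha_2$, and $f_n$ is
the second difference \eqref{eq:convex} for $n\ge2$. In case (ii),
$f_n=\alpha_n-\alpha_{n+1}$. Thus $f_n>0$ for all $n\ge1$. Since $dz/ds=0$ at
$s=0$, the number $\hat f'(0)$ is a positive multiple of $\hat A'(0)$ and so is
negative. Lemma~\ref{lem:transfer} therefore gives a constant $c>0$ with
\begin{equation}\label{eq:f-lower}
  R^nf_n\ge c\,n^{-3/2}\qquad\text{for all }n\ge1 .
\end{equation}

\emph{Step 2: inversion.} By \eqref{eq:logH},
\[
  \hat\phi(s)=R(1-s^2)\bigl(1+\eps\hat f(s)+O(\eps^2)\bigr).
\]
The implicit function theorem shows that $\hat\phi'$ has a real zero
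\begin{equation}\label{eq:s-eps}
  s_\eps=\tfrac12\eps\hat f'(0)+O(\eps^2)<0 .
\end{equation}
Put $R_\eps:=\hat\phi(s_\eps)=R+O(\eps)$ and
\[
  J(s):=\frac{1-\hat\phi(s)/R_\eps}{(s-s_\eps)^2}.
\]
This function is holomorphic on $U_{4\eta}$. Its numerator and denominator are
both $s^2+O(\eps)$, so $J=1+O(\eps)$ where $|s|\ge\eta$. By the maximum principle
the same holds for $|s|<\eta$. Hence
\[
  \chi(s):=(s-s_\eps)\sqrt{J(s)}=s+O(\eps),\qquad
  \hat\phi=R_\eps(1-\chi^2)\qquad\text{on }U_{4\eta}.
\]
For $\sigma\in U_{2\eta}$, Rouch\'e's theorem gives exactly one solution
$s=\psi(\sigma)$ of $\chi(s)=\sigma$ in the disc $|s-\sigma|<\eta$, and it is
simple. The function $\psi$ is holomorphic, is real on the real axis, and equals
$\sigma+O(\eps)$. For $|w|<R_\eps$ define
\begin{gather*}
  s(w):=\psi\bigl(\sqrt{1-w/R_\eps}\,\bigr),\\
  z(w):=R\bigl(1-s(w)^2\bigr),\qquad F(w):=\hat H(s(w)).
\end{gather*}
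Then $\hat\phi(s(w))=w$, that is,
\begin{equation}\label{eq:wzF}
  w=z(w)F(w).
\end{equation}

\emph{Step 3: positivity.} Let $\nu_n:=[w^n]\log F(w)$, a real number. On
$U_{2\eta}$ we have $\log\hat H(\psi(\sigma))=\eps\hat f(\sigma)+O(\eps^2)$.
Applying Lemma~\ref{lem:transfer} to the error term gives
\begin{equation}\label{eq:nu}
  R_\eps^{\,n}\nu_n=\eps R^nf_n+O(\eps^2n^{-3/2}),
\end{equation}
with a constant independent of $n$ and $\eps$. By \eqref{eq:f-lower}, all the
$\nu_n$ with $n\ge1$ are positive once $\eps$ is small.

\emph{Step 4: identification.} Consider the three points
\[
  s=1,\qquad s=\sqrt{1-1/R},\qquad s=0 ,
\]
at which $z$ equals $0$, $1$ and $R$. The values of $\hat\phi$ there are $0$, $1$
and $w_*:=\hat\phi(0)=R+O(\eps)>1$. At each point $\chi$ is positive; at the third
this follows from \eqref{eq:s-eps}. So the three values lie in $[0,R_\eps)$, and
$s(w)$ maps them back to the three points.

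At $w=1$ we get $F(1)=H(1)=1$. Hence $F$ is the generating function
\eqref{eq:cp}, and the law has span one. Differentiating \eqref{eq:wzF} and
\eqref{eq:H} gives its mean:
\[
  \mu=F'(1)=1-z'(1)=1-\frac1{\phi'(1)}=G(1).
\]
In case (i) this is $2\alpha_1\eps$.

Near $w=0$ the functions $z(w)$ and $\phi(z)$ are mutually inverse, so
\eqref{eq:wzF} reads $\phi=zF(\phi)$. Proposition~\ref{prop:lagrange} applies. By
\eqref{eq:H}, the right side of \eqref{eq:gf-loss} in case (i), and that of
\eqref{eq:gf-tail} in case (ii), is $\eps A(z)$.

Finally, $\Lambda(t)=-\log z(e^t)$ by \eqref{eq:wzF}. Since $s(w_*)=0$, we have
$z'(w_*)=0$ and $z(w_*)=R$. As $1<w_*<R_\eps$, the pair $(\xi,1)$ is admissible,
with $t_*=\log w_*$ and rate $\log R$.
\end{proof}

The law can be computed from the data. Lagrange inversion of $z=w/H(z)$ gives
$\nu_n=-n^{-1}[z^n]H(z)^{-n}$, which involves only $\eps$ and
$\alpha_1,\dots,\alpha_{n+1}$.

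\paragraph{Moving the centre}
Infinite divisibility carries these laws to any real centre $r$. Choose
$\kappa>0$ with $r-\kappa\in\Z$. Let $\xi^{(\kappa)}$ be $r-\kappa$ plus a
compound Poisson variable with intensities $\kappa\nu_n$. The function $\Lambda$
of the pair $(\xi^{(\kappa)},r)$ is $\kappa$ times that of $(\xi,1)$. So the new
pair is admissible, and \eqref{eq:borel} gives
\begin{equation}\label{eq:scaling}
  D^{(\kappa)}=\kappa D,\qquad
  c_k^{(\kappa)}(\theta)=\kappa^{-k-1/2}c_k(\theta).
\end{equation}
If $Nr\in\Z$, then $X_N^{(\kappa)}-Nr$ has the law of $X_{N\kappa}-N\kappa$.

\subsection{The leading term can be exact}

\begin{corollary}[No remainder]\label{cor:exact}
Let $D>0$, and let $r$ be rational with denominator $d\ge1$. There is an
admissible pair $(\xi,r)$ with rate $D$ such that, for every $N$ divisible by $d$,
\begin{equation}\label{eq:exact-loss}
  \E|X_N-Nr|=N(r-\E\xi)+\frac{2\rho}{(1-\rho)^2}\,
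  \frac{e^{-ND}}{\sqrt{2\pi N\Lambda''(t_*)}} .
\end{equation}
There is another such pair for which, for every $N$ divisible by $d$,
\begin{equation}\label{eq:exact-tail}
  \Pr\{X_N\ge Nr\}=\frac1{1-\rho}\,
  \frac{e^{-ND}}{\sqrt{2\pi N\Lambda''(t_*)}} .
\end{equation}
\end{corollary}

\begin{proof}
First let $r=1$. Take $R=e^D$ and $\alpha_N=N^{-3/2}R^{-N}$. This sequence is
strictly log-convex, so \eqref{eq:convex} holds. The function
$A(z)=\Li_{3/2}(z/R)$ is holomorphic off $[R,\infty)$, and
\cite[Eq.~25.12.12]{dlmf}
\begin{equation}\label{eq:polylog}
  \Li_{3/2}(e^{-y})=-2\sqrt{\pi y}
  +\sum_{n\ge0}\zeta\bigl(\tfrac32-n\bigr)\frac{(-y)^n}{n!},
  \qquad |y|<2\pi .
\end{equation}
For $y=-\log(1-s^2)$ the root $\sqrt y=s+\cdots$ is holomorphic at $s=0$. Hence
$A$ is of square-root type.

Theorem~\ref{thm:prescribe} makes $L_N$, respectively $\Pr\{X_N\ge N\}$, equal to
$\eps N^{-1/2}e^{-ND}$. For general $r$, start from the rate $D/\kappa$ and move
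the centre. In either case the tail is a constant multiple of $N^{-1/2}e^{-ND}$
for all $N$ divisible by $d$. Letting $N\to\infty$ identifies the constant. For
\eqref{eq:exact-loss} it is $c_0(0)$. For \eqref{eq:exact-tail} we use the lattice
Bahadur--Rao theorem~\cite{bahadur_rao}, which says that the ratio of the two
sides tends to $1$ along these $N$.
\end{proof}

\begin{remark}[One mass, away from the mean]\label{rem:one-mass}
Let $0<p<\frac12$ and $c=p(1-p)$. The sequence
$\alpha_N=N^{-1}\binom{2N}{N}c^N$ is also strictly log-convex, and with
$R=1/(4c)$ one has $\hat A(s)=2\log(2/(1+s))$. For small $\eps$ there is therefore
a law, of mean less than $1$, with a formula of De~Moivre's kind:
\[
  \E|X_N-N|=N(1-\E\xi)+2\eps\binom{2N}{N}p^N(1-p)^N\qquad(N\ge1).
\]

For the tail probability there is an example without a small parameter. Let $V$
have the semicircle law on $[-2,2]$, and let $\xi\ge0$ be the mixture of geometric
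laws given by
\[
  \Pr\{\xi\ge n\}=\E\Bigl[\Bigl(\frac{c}{1+c+\sqrt c\,V}\Bigr)^{n}\Bigr].
\]
The Cauchy transform $C(w):=\E[(1+c-cw+\sqrt c\,V)^{-1}]$ satisfies
$cC^2-(1+c-cw)C+1=0$ and $C(0)=1$. Hence $F=1-c(1-w)C=C(1-cC)$. For $z=w/F(w)$ it
follows that $cz=(C-1)/C^2$ and $(1-w)/(1-z)=C$. So $C=2/(1+\sqrt{1-4cz})$, and
\eqref{eq:gf-tail} gives
\[
  \Pr\{X_N\ge N\}=\frac12\binom{2N}{N}p^N(1-p)^N\qquad(N\ge1).
\]
This law has mean $cC(1)=p$.
\end{remark}

\subsection{All the series}

\begin{theorem}[The series that occur]\label{thm:all-series}
Let $r$ be rational, let $D>0$, and let $\gamma_0=1,\gamma_1,\gamma_2,\dots$ be
real. There is an admissible pair $(\xi,r)$ with rate $D$ and
\[
  c_k(0)=\gamma_k\,c_0(0)\qquad\text{for all }k\ge0
\]
if and only if $|\gamma_k|\le C^kk!$ for some $C$ and all $k$.
\end{theorem}

\begin{proof}
The bound is necessary by Proposition~\ref{prop:borel}. For the converse we may
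take $r=1$: by \eqref{eq:scaling} it is enough to realise there the sequence
$\kappa^k\gamma_k$ with rate $D/\kappa$.

We use a truncated Laplace transform, as in the Borel--Ritt theorem for Gevrey
series. Choose $\delta\in(0,1)$ such that
$\beta(x):=\sum_k\gamma_kx^k/\Gamma(k+\frac32)$ is holomorphic in $|x|<2\delta$
and positive on $[0,\delta]$. With $R=e^D$ put
\[
  \alpha_N:=R^{-N}\int_0^\delta e^{-Nx}\sqrt x\,\beta(x)\,dx .
\]
This is a positive mixture of decreasing geometric sequences, so
\eqref{eq:convex} holds. By Watson's lemma,
$N\alpha_N\sim e^{-ND}\sum_k\gamma_kN^{-k-1/2}$. The generating function
\[
  A(z)=\int_0^\delta\frac{z}{Re^x-z}\,\sqrt x\,\beta(x)\,dx
\]
is holomorphic off $[R,\infty)$.

To examine it near $R$, put $z=Re^{-y}$. The difference
\[
  \frac{\beta(x)}{e^{x+y}-1}-\frac{\beta(-y)}{x+y}
\]
is holomorphic for $|x|<2\delta$, $|y|<\delta$. Also, for $y>0$,
\[
  \int_0^\delta\frac{\sqrt x}{x+y}\,dx
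  =2\sqrt\delta-\pi\sqrt y+2\sqrt y\,\arctan\sqrt{y/\delta},
\]
and the last term is holomorphic at $y=0$. Thus $A(Re^{-y})$ equals
$-\pi\beta(-y)\sqrt y$ plus a function holomorphic at $0$. So $A$ is of
square-root type, and Theorem~\ref{thm:prescribe}(i) supplies the law.
\end{proof}

% =====================================================================
\section{The defect is an obstruction: the other centres}
\label{sec:obstruction}

Call a defect $\theta$ \emph{exceptional} if $g(\theta)=0$, or equivalently if
$W_\theta$ extends to an entire function. The series \eqref{eq:expansion} can
converge at $N$ only if $\theta_N$ is exceptional.

\begin{theorem}[Factorial divergence]\label{thm:obstruction}
Let $(\xi,r)$ be admissible, with $r\notin\Z$.

\emph{(i)} If $r$ is rational with denominator $d$, at most one of the defects
$0,\frac1d,\dots,\frac{d-1}d$ is exceptional.

\emph{(ii)} If $r$ is irrational, $\theta_N$ is exceptional for at most seven
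values of $N$.

\noindent
For each remaining $N$ there is a $\delta>0$ such that
$|c_k(\theta_N)|\ge\delta^kk!$ for infinitely many $k$.
\end{theorem}

In case (i) the $d$ defects correspond bijectively to the residue classes of $N$
modulo $d$. For the law in \eqref{eq:exact-loss}, uniqueness of asymptotic
expansions gives $c_k(0)=0$ for all $k\ge1$. Part (i) is therefore sharp at every
non-integer rational centre, and we obtain the following.

\begin{corollary}[The three centres]\label{cor:three}
Let $r\in\R$. There is an admissible pair $(\xi,r)$ whose series
\eqref{eq:expansion} converges for all large $N$ if and only if $r$ is an integer.
There is one whose series converges for infinitely many $N$ if and only if $r$ is
rational.
\end{corollary}

The proof of the theorem has two halves. One exceptional defect makes
$h_\theta(t(v))$ transcendental over the meromorphic functions of $v^2$. Too many
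exceptional defects give enough equations to make it algebraic.

\subsection{One exceptional defect}

Let $\cG$ be the field of meromorphic germs at $v=0$. Put $u:=v^2$, and let
$\cM\subset\cG$ be the subfield of germs $f(u)$ with $f$ meromorphic on all of
$\C$. Write $t_\pm:=t(\pm v)$. If $\theta$ is exceptional, then \eqref{eq:borel}
and $c_0(\theta)>0$ show that
\begin{equation}\label{eq:W-in-M}
  W_\theta=h_\theta(t_-)-h_\theta(t_+)=v\,E_\theta(u),
  \qquad E_\theta\in\cM\setminus\{0\}.
\end{equation}

\begin{lemma}[Transcendence]\label{lem:trans}
If $r\notin\Z$ and $\theta$ is exceptional, then $h_\theta(t_+)$ is transcendental
over $\cM$.
\end{lemma}

\begin{proof}
Suppose not. Let $P(u,Y)\in\cM[Y]$ be its monic minimal polynomial, of degree $n$.
Let $\cK$ be the splitting field of $P$ over $\cM$, inside an algebraic closure of
$\cG$.

\emph{Step 1: $\cK$ contains $\sqrt u$.} The substitution $v\mapsto-v$ fixes
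$\cM$, so $h_\theta(t_-)$ is also a root of $P$. By \eqref{eq:W-in-M}, $v\in\cK$.

\emph{Step 2: a period.} On a small disc $V$ about $t_*$ we have the identity of
meromorphic functions
\begin{equation}\label{eq:P-identity}
  P\bigl(\Lambda(t)+D,\,h_\theta(t)\bigr)=0 .
\end{equation}
The function $\E e^{t\xi}$ is holomorphic and $2\pi i$-periodic in
$0<\re t<\bar t$, and its zeros are countable. Choose a real $t_0\in V$ such that
none lies on the line $\re t=t_0$. By periodicity none lies in a thin strip about
that line. So $\Lambda$ continues from $t_0$ to the strip, where
\[
  \Lambda(t+2\pi i)=\Lambda(t)+\tau,\qquad \tau\in2\pi i(\Z-r).
\]
Since $r\notin\Z$, we have $\tau\ne0$. Also
$h_\theta(t+2\pi i)=\omega h_\theta(t)$ with $\omega=e^{-2\pi i\theta}$.

The identity \eqref{eq:P-identity} persists in the strip. Reading it at $t+2\pi i$
gives
\[
  P\bigl(\Lambda(t)+D+\tau,\,\omega h_\theta(t)\bigr)=0
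\]
near $t_0$, and hence on $V$. Thus $\omega^{-n}P(u+\tau,\omega Y)$ is a monic
polynomial of degree $n$ over $\cM$ which vanishes at $h_\theta(t_+)$. By
minimality,
\begin{equation}\label{eq:P-period}
  P(u+\tau,\omega Y)=\omega^nP(u,Y).
\end{equation}

\emph{Step 3: too many square roots.} Extend the automorphism
$f(u)\mapsto f(u+\tau)$ of $\cM$ to an automorphism $T$ of its algebraic closure.
By \eqref{eq:P-period}, $T$ sends each root of $P$ to $\omega$ times a root of
$P$. Hence $T(\cK)\subseteq\cK$. By Step~1, $\cK$ contains $T^jv$, which is a
square root of $u+j\tau$, for every $j\ge0$.

For $j\ne l$, neither $u+j\tau$ nor $(u+j\tau)(u+l\tau)$ is a square in $\cM$,
because both have simple zeros. So the fields $\cM(T^jv)$ are distinct quadratic
extensions of $\cM$ inside $\cK$. This is impossible, since a finite Galois
extension has only finitely many intermediate fields.
\end{proof}

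\subsection{Several exceptional defects}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}(i)]
Suppose that $j_1/d$ and $j_2/d$ are exceptional, with $0\le j_1<j_2<d$, and write
$W_1,W_2$ for their transforms. Put
\[
  x_\pm:=e^{-t_\pm/d},\qquad \Phi_i(x):=\frac{x^{j_i}}{1-x^d},
\]
so that $h_{j_i/d}(t_\pm)=\Phi_i(x_\pm)$. Let $Q\in\C[Y_1,Y_2]$ be an irreducible
polynomial with $Q(\Phi_1,\Phi_2)=0$. Since $\Phi_i(x_+)+W_i=\Phi_i(x_-)$, the
rational function
\[
  Q\bigl(\Phi_1(x)+W_1,\ \Phi_2(x)+W_2\bigr)\in\cM(v)(x)
\]
vanishes at $x=x_+$. By Lemma~\ref{lem:trans}, $x_+$ is transcendental over $\cM$,
and hence over $\cM(v)$. The rational function is therefore zero.

Give $v$ a small positive value, so that the vector $\mathbf w=(W_1(v),W_2(v))$ is
nonzero. The polynomial $Q(\,\cdot+\mathbf w)$ vanishes at infinitely many points
of the irreducible curve $Q=0$, and so on the whole curve. Translation by
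$\mathbf w$ thus maps the curve into itself. The curve then contains infinitely
many points of one line, and must be that line. This means that
\[
  a_1x^{j_1}+a_2x^{j_2}=a_0(1-x^d)
\]
identically, with $(a_1,a_2)\ne(0,0)$. The coefficient of $x^d$ gives $a_0=0$, and
then $a_1=a_2=0$, a contradiction.
\end{proof}

For an irrational centre there is no common variable $x$. We linearise the
equations by a derivation, a device familiar from Ax's work on exponential
functions~\cite{ax}. The only fact needed is this: if $y\in\cG$ is transcendental
over $\cM$, there is a derivation $\partial:\cG\to\cG$ which vanishes on $\cM$ and
has $\partial y=1$. To obtain it, complete $y$ to a transcendence basis and extend
the partial derivative through the remaining algebraic extension
\cite[Ch.~VIII, \S5]{lang}.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}(ii)]
Suppose that eight values of $N$ have exceptional defects. These defects are
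distinct, because $r$ is irrational. Attach to each $N$ the point
$(N,\lceil Nr\rceil)\in\Z^2$, and order the eight points by their defects.

\emph{Step 1: a choice of points.} If the first four points are collinear, or the
last four are, keep such a quadruple and put $n=2$. Otherwise keep three
non-collinear points from each quadruple and put $n=3$. We now have points
$p_1,\dots,p_{2n}$ with defects $\vartheta_1<\dots<\vartheta_{2n}$. They lie in an
affine subspace $\Pi\subseteq\R^2$ of dimension $n-1$, and both the first $n$ and
the last $n$ of them form affine bases of $\Pi$.

\emph{Step 2: linear equations.} By Lemma~\ref{lem:trans} there is a derivation
$\partial$, vanishing on $\cM$, with
\begin{equation}\label{eq:partial-one}
  \partial\bigl(h_{\vartheta_1}(t_+)\bigr)=1 .
\end{equation}
For real $a$ put $\lambda_\pm(a):=e^{at_\pm}\,\partial(e^{-at_\pm})$. By the
product rule, $\lambda_\pm$ is additive in $a$. So if $\theta=y-xr$ with
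$(x,y)\in\Z^2$, then
\begin{gather*}
  \partial\bigl(h_\theta(t_\pm)\bigr)=e^{-\theta t_\pm}\,\ell_\pm(x,y),\\
  \ell_\pm(x,y):=\bigl(y\lambda_\pm(1)-x\lambda_\pm(r)\bigr)h_0(t_\pm)
  +\partial\bigl(h_0(t_\pm)\bigr).
\end{gather*}
The last formula defines affine maps $\ell_\pm:\R^2\to\cG$.

Since $2v\,\partial v=\partial u=0$, equation \eqref{eq:W-in-M} gives
$\partial W_{\vartheta_i}=0$. With $\Delta:=t_+-t_-$ this becomes
\begin{equation}\label{eq:system}
  \ell_+(p_i)-e^{\vartheta_i\Delta}\,\ell_-(p_i)=0,\qquad i=1,\dots,2n .
\end{equation}

\emph{Step 3: the determinant.} Fix a basis of the real affine functions on $\Pi$,
and let $\mathbf e_i\in\R^n$ be the row of their values at $p_i$. Then
\eqref{eq:system} is a linear system for the $2n$ coefficients of the restrictions
of $\ell_+$ and $\ell_-$ to $\Pi$. Its rows are
$(\mathbf e_i,\,-e^{\vartheta_i\Delta}\mathbf e_i)$. By Laplace expansion its
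determinant is
\[
  \sum_{|S|=n}\pm\det(\mathbf e_i)_{i\notin S}\,\det(\mathbf e_i)_{i\in S}\,
  \exp\Bigl(\Delta\sum_{i\in S}\vartheta_i\Bigr).
\]
The largest exponent occurs only for $S=\{n+1,\dots,2n\}$, and by Step~1 its
coefficient is nonzero. So the determinant is a nonzero entire function of
$\Delta$. As $\Delta(v)$ is not constant, it is a nonzero element of $\cG$. Hence
$\ell_+$ vanishes on $\Pi$, which contradicts \eqref{eq:partial-one}.
\end{proof}

The last assertion of Theorem~\ref{thm:obstruction} restates $g(\theta_N)>0$.

% =====================================================================
\section{The exceptional laws, and the limits of the lower bound}
\label{sec:limits}

Theorem~\ref{thm:obstruction} says that the type is positive, but not how large it
is. For most laws the pole of $h_\theta$ at $t=0$ gives a numerical bound, by the
usual principle that a singularity of the integrand is reflected in the late
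coefficients. The next statement shows what a law must do to avoid that bound.

\begin{proposition}[A root singularity is necessary]\label{prop:rigid}
Let $(\xi,r)$ be admissible, and suppose that $g(\theta)<1/D$ for some
$\theta\in[0,1)$. Then $\bar t<\infty$ and $\Lambda(\bar t\,)<0$, and there are an
integer $m\ge2$ and a constant $C>0$ with
\[
  \Lambda(\bar t\,)-\Lambda(t)\sim C\,(\bar t-t)^{1/m}\qquad(t\uparrow\bar t\,).
\]
\end{proposition}

\begin{proof}
By hypothesis $W_\theta$ is holomorphic in a disc of radius greater than
$\sqrt D$. Put $\bar v:=\sqrt{D+\Lambda(\bar t-)}\in(0,\infty]$. By strict
convexity, $t(v)$ extends to an increasing real-analytic bijection from
$(-\sqrt D,\bar v)$ onto $(0,\bar t\,)$. The identity \eqref{eq:W-def} then holds
for $0\le v<\min(\sqrt D,\bar v)$.

Suppose that $\bar v\ge\sqrt D$, and let $v\uparrow\sqrt D$. Then
$t(-v)\downarrow0$, so $h_\theta(t(-v))\to\infty$, while
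$0<h_\theta(t(v))\le h_\theta(t_*)$. This contradicts the boundedness of
$W_\theta$. Hence $\Lambda(\bar t-)<0$. Convexity forces $\bar t<\infty$, and
$\Lambda$ is continuous from the left at $\bar t$.

Now $h_\theta(t(v))=h_\theta(t(-v))-W_\theta(v)$ extends holomorphically to
$\bar v$. Since $h_\theta'(\bar t\,)\ne0$, so does $t(v)$. Thus
$\bar t-t(v)\sim C'(\bar v-v)^m$ for some integer $m\ge1$ and some $C'>0$. If
$m=1$, then $\Lambda=v^2-D$ continues holomorphically across $\bar t$. This
contradicts Pringsheim's theorem for $\sum_{j\ge0}\Pr\{\xi=j\}w^j$, whose radius
is $e^{\bar t}$. So $m\ge2$, and the assertion follows from
$\Lambda(\bar t\,)-\Lambda(t(v))=\bar v^2-v^2$.
\end{proof}

In particular, $g(\theta)\ge1/D$ for every $\theta$ when $\xi$ is bounded, Poisson
or negative binomial, or is the negative of such a variable. For the binomial of
\cite{elezovic}, the series \eqref{eq:expansion} thus diverges at every $N$ and
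every $r\in(0,1)$ other than $p$. The laws of \S\ref{sec:integer} have
$\nu_n\asymp R_\eps^{-n}n^{-3/2}$ by \eqref{eq:nu}, which corresponds to $m=2$.
For them the type can be small at all defects simultaneously.

\begin{proposition}[No uniform constant]\label{prop:no-constant}
For all $r\in\R$, $D>0$ and $\delta>0$ there is an admissible pair $(\xi,r)$ with
rate $D$ such that $g(\theta)\le\delta$ for every $\theta\in[0,1)$.
\end{proposition}

\begin{proof}
Choose $\kappa>\max(D,1/\delta)$ with $r-\kappa\in\Z$. Take the law constructed
for \eqref{eq:exact-loss} with centre $1$ and rate $D_0=D/\kappa<1$, so that
$R=e^{D_0}$. For this law $W_0(v)$ is a multiple of $v$.

In the notation of Theorem~\ref{thm:prescribe}, $z=e^{-\Lambda}=Re^{-v^2}$ and
$e^t=zH$. Hence
\[
  t(v)=D_0-v^2+\log H ,
\]
where $A$ is given by \eqref{eq:polylog} with $y=v^2$ and $\sqrt y=-v$. That
series is holomorphic for $|v|^2<2\pi$. So, for small $\eps$, the function
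$\log H$ is holomorphic and $O(\eps)$ on $|v|\le1$, and $|t(v)|<3$ there.

The difference $h_\theta-h_0$ is holomorphic in $|t|<2\pi$. It follows that
$W_\theta-W_0$, and with it $W_\theta$, is holomorphic in $|v|<1$. Thus
$g(\theta)\le1$ for every $\theta$. By \eqref{eq:scaling}, the pair
$(\xi^{(\kappa)},r)$ has rate $D$ and type at most $1/\kappa<\delta$.
\end{proof}

\begin{remark}[What is left open]\label{rem:open}
The number seven comes from the choice of points in the proof of
Theorem~\ref{thm:obstruction}(ii), and we do not claim that it is optimal. We do
not know whether values $m\ge3$ occur in Proposition~\ref{prop:rigid}. Finally,
Theorem~\ref{thm:prescribe} needs $\eps$ to be small, so
Theorem~\ref{thm:all-series} describes the ratios $c_k(0)/c_0(0)$ but not the
possible values of $c_0(0)$.
\end{remark}

% =====================================================================
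\end{document}
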